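# Series of Multiplier Measures for Infinite Programming in Hilbert Space, without Compactness or Closedness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tapia and Trosset obtained Lagrange multiplier measures for infinite programs in Hilbert space from a constraint qualification, compactness of the active gradients, and closedness of the cone they generate. We allow the multiplier to be a series of such measures, and replace all three hypotheses by one primal condition that is necessary and sufficient for the rule to hold for every objective. We then treat inequalities whose values and gradients depend continuously on a locally compact metrizable index. If Guignard's qualification survives all small continuous loosenings of these inequalities, series multipliers exist, with no compactness or closedness assumption. In this setting we also determine when the inequality multiplier can have finite mass, and which linear systems admit multipliers for every continuous right-hand side. The results are applied to order-restricted least squares.

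**Key words:** Lagrange multipliers, Farkas lemma, infinite programming, constraint qualification.

## 1 Introduction

The argument of Karush [12] and of Kuhn and Tucker [13] has two steps. A constraint qualification places the gradient of the objective in the closed cone generated by the active gradients. The Farkas lemma then writes it as a combination of those gradients. With finitely many constraints, the second step needs no hypothesis.

In 1993, Tapia and Trosset [17] carried this argument to arbitrarily many constraints in Hilbert space, with measures on the index sets as multipliers. Their Theorem 2.1 assumes the Kuhn–Tucker qualification and two further conditions:

- **A1:** the set $K$ of active gradients is compact.
- **A2:** the cone $C(K)$ of expectations of finite positive measures on $K$ is closed.

Together these conditions are severe. We show in Section 3 that they permit only finitely many independent equality constraints, and no infinite family of mutually orthogonal nonzero active gradients.

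Later work has reached more general spaces, but closedness has remained central. Mordukhovich and Nghia [14] and Bednarczuk, Leśniewski and Rutkowski [3] use uniform Mangasarian–Fromovitz conditions to locate the objective gradient in closures of cones. They obtain multipliers after adding a closedness hypothesis. The rule of Bachir and Blot [1] is stated with closed convex hulls of nearly active gradients. The sequential qualifications of Börgens, Kanzow, Mehlitz and Wachsmuth imply closedness [4, Remark 4.5].

Three other lines of work are relevant. Hernández-Lerma and Lasserre [11] and Pouchol, Trélat and Zhang [15] drop closedness and test whether a given vector has a multiplier of finite norm or gauge. Qiu and Wang [16] give a sufficient condition for the closed cone generated by a sequence $(v_n)$ to consist of the sums $\sum a_nv_n$ with $a_n\ge0$. Basu, Martin and Ryan [2] study linear semi-infinite duality over whole spaces of right-hand sides.

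Given A1 and the constraint qualification, A2 is necessary if the conclusion of [17] is to hold for every objective. To remove it, one must therefore admit more multipliers. We admit norm-convergent series, each term of which is an expectation of the kind used in [17]. Weight once assigned to an inequality is never withdrawn, so the weights add up to a countably additive measure on the active constraints. In finite dimensions such a series can always be replaced by an ordinary finite combination. For equality constraints alone, it says only that the objective gradient lies in the closed span of the constraint gradients.

Section 2 contains two theorems. Theorem 2.1 characterizes the feasible points at which series multipliers exist for every objective, and it contains the theorem of [17]. Theorem 2.2 concerns continuous data on a locally compact metrizable index set. It shows that *a constraint qualification that is stable under loosening makes A1 and A2 unnecessary*. Section 3 examines the hypotheses and characterizes the linear systems that have series multipliers for every continuous right-hand side. Section 4 gives a problem covered by our results for which no positive functional on a vector lattice of sequences is a multiplier.

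## 2 Main Theorems

Let $X$ be a real Hilbert space. Problem (NLP) is

$$
\begin{array}{ll}
\text{minimize} & f(x)\\
\text{subject to} & g_\alpha(x)\ge0\quad\forall\,\alpha\in I,\\
& h_\beta(x)=0\quad\forall\,\beta\in J.
\end{array}
$$

Fix a point $x^*$ of the feasible set $F$, and put $I_0=\{\alpha:g_\alpha(x^*)=0\}$. All functions are assumed Fréchet differentiable at $x^*$, with no uniformity in the index. Gradients without an argument are evaluated at $x^*$.

We give $I$ and $J$ Hausdorff topologies for which $\alpha\mapsto\nabla g_\alpha$ and $\beta\mapsto\nabla h_\beta$ are weakly continuous. The discrete topologies are always admissible, so this choice only determines which measures may be used.

Let $\Omega$ be the disjoint union of $I_0$ and two copies of $J$. Define $k:\Omega\to X$ on these three parts by $\nabla g_\alpha$, $\nabla h_\beta$ and $-\nabla h_\beta$, and put $K=k(\Omega)$. Let $\mathbf M$ be the cone of finite positive Radon measures on $\Omega$ with compact support. Weakly compact sets are bounded, so each $\mu\in\mathbf M$ has an expectation $E\mu\in X$, defined by

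$$\langle E\mu,z\rangle=\int\langle k,z\rangle\,d\mu\qquad\forall\,z\in X.$$

**Definition 2.1** *The series conditions hold for $f$ at $x^*$ if $\nabla f=\sum_nE\mu_n$ in norm for some $\mu_n\in\mathbf M$. Equivalently,*

$$\nabla f=\sum_{n=1}^\infty\left(\int_{I_0}\nabla g_\alpha\,u_n(d\alpha)-\int_J\nabla h_\beta\,\lambda_n(d\beta)\right),\tag{1}$$

*where the $u_n\ge0$ and the signed $\lambda_n$ are finite Radon measures with compact support. We call $u=\sum_nu_n$ the inequality multiplier.*

For $S\subset X$, write $S^*=\{z:\langle s,z\rangle\ge0\ \forall\,s\in S\}$. Let $T$ be the closed convex hull of all weak limits of sequences $(x_n-x^*)/t_n$, where $x_n\in F$ and $t_n\downarrow0$. Put

$$P=T^*,\qquad L=K^*,\qquad Z=\{z:\langle\nabla h_\beta,z\rangle=0\ \ \forall\,\beta\in J\}.$$

The following description of $P$ is known; see Gould and Tolle [9]. We include a proof for completeness.

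**Lemma 2.1** *For $v\in X$, the following are equivalent:*

*(i) $v\in P$.*

*(ii) For each $\eta>0$, all feasible $x$ near $x^*$ satisfy $\langle v,x-x^*\rangle\ge-\eta\|x-x^*\|$.*

*(iii) $v=\nabla f$ for some objective $f$ having $x^*$ as a local solution.*

*In (iii), $f$ may be taken in $C^1(X)$.*

**Proof:** If (ii) fails, a subsequence of the offending unit vectors $(x_n-x^*)/\|x_n-x^*\|$ converges weakly to some $z\in T$ with $\langle v,z\rangle\le-\eta$. Thus (i) implies (ii). The converse holds because weakly convergent sequences are bounded. Differentiability shows that (iii) implies (ii).

Assume (ii). Let $\phi(t)$ be the supremum of $0$ and the numbers $-\langle v,x-x^*\rangle/\|x-x^*\|$ for feasible $x$ with $0<\|x-x^*\|\le t$. Then $\phi$ is bounded, nondecreasing, and tends to $0$ at $0$. The function $\phi_1(t)=t^{-1}\int_t^{2t}\phi$ has the same properties, is continuous, and dominates $\phi$. Hence $\rho(t)=\int_0^{2t}\phi_1$ is $C^1$, with $\rho'(0)=0$ and $\rho(t)\ge t\phi(t)$. Take $f(x)=\langle v,x-x^*\rangle+\rho(\|x-x^*\|)$. □

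Each active $g_\alpha$, and each $\pm h_\beta$, is minimized over $F$ at $x^*$. Therefore $K\subset P$ and $T\subset L$.

We call the equality $T=L$ *Guignard's qualification* [10], here in its weak tangent form [9]. It says that $P$ is the closed convex cone generated by $K$. It is implied by the Kuhn–Tucker qualification of [17], which asks that each $z\in L$ be the initial derivative of a continuous feasible arc from $x^*$.

The next definition and the two lemmas after it apply to any weakly continuous map $k$ from a Hausdorff space into a Hilbert space, and to any closed convex cone $P\supset k(\Omega)$, with $T=P^*$. Note that $E\mu\in P$ for all $\mu\in\mathbf M$.

**Definition 2.2** *A vector $v\in P$ is singular if $\langle v,E\mu\rangle\le0$ for every $\mu\in\mathbf M$ such that $v-E\mu\in P$.*

Testing with point masses shows that a singular vector is orthogonal to $a$ whenever both $a$ and $-a$ lie in $k(\Omega)$. For (NLP), this gives

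$$v\text{ singular}\ \Longrightarrow\ v\in Z.\tag{2}$$

Our substitute for the Farkas lemma is a decomposition in the spirit of Yosida and Hewitt [18]. Its proof uses the ordering argument of Brézis and Browder [5].

**Lemma 2.2** *(Farkas Decomposition): Every $y\in P$ can be written as $y=\sum_nE\mu_n+v$, where $\mu_n\in\mathbf M$, the series converges in norm, and $v$ is singular.*

**Proof:** Let $G$ be the convex cone of all norm-convergent sums $\sum_nE\mu_n$. We first prove the following claim:

> If $y_j\in G$, and a subsequence of $s_n=y_1+\dots+y_n$ converges weakly to $s$, then $s\in G$.

Let $\nu_{j,m}$ be the sum of the first $m$ measures in a series for $y_j$. Choose $m_1<m_2<\cdots$ so that $\sigma_n=\sum_{j\le n}\nu_{j,m_n}$ satisfies $\|E\sigma_n-s_n\|<1/n$. Then $\sigma_{n+1}-\sigma_n\in\mathbf M$, and a subsequence of $E\sigma_n$ converges weakly to $s$.

By Mazur's lemma, there are integers $N_1<N_2<\cdots$ and convex combinations $\tau_p$ of $\{\sigma_n:N_p\le n<N_{p+1}\}$ such that $E\tau_p\to s$ in norm. Moreover,

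$$\tau_{p+1}-\tau_p=(\tau_{p+1}-\sigma_{N_{p+1}})+(\sigma_{N_{p+1}}-\tau_p)\in\mathbf M.$$

Thus $s=E\tau_1+\sum_pE(\tau_{p+1}-\tau_p)\in G$, as claimed.

For $v,w\in P$, write $w\preceq v$ if $v-w\in G$ and $\|w\|\le\|v\|$. This relation is reflexive and transitive. Starting from $v_0=y$, choose $v_{n+1}\preceq v_n$ with

$$\|v_{n+1}\|\le\inf\{\|w\|:w\preceq v_n\}+2^{-n}.$$

A subsequence converges weakly to some $v\in P$, and $\|v\|\le\lim\|v_n\|$. Applying the claim to the differences $v_j-v_{j+1}$, $j\ge n$, gives $v\preceq v_n$ for every $n$. In particular, $y-v\in G$.

If $w\preceq v$, then $\|w\|\ge\|v_{n+1}\|-2^{-n}$ for all $n$, and so $\|w\|\ge\|v\|$. Suppose that $v-E\mu\in P$ and $\langle v,E\mu\rangle>0$. For small $t>0$, the vector $w=v-tE\mu$ lies in $P$ by convexity and is shorter than $v$. Then $w\preceq v$, a contradiction. Hence $v$ is singular. □

**Lemma 2.3** *Let $v$ be singular and let $A\subset\Omega$ be compact.*

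*(a) For each $\epsilon>0$ there exists $z\in T$ with $\langle v,z\rangle<\epsilon$ and $\langle k,v-z\rangle<\epsilon$ on $A$.*

*(b) Suppose that $P$ is the closed convex cone generated by $k(\Omega)$. If $\langle k,v\rangle>0$ on $A$ and $\langle k,d\rangle\le0$ off $A$, then $\langle v,d\rangle\le0$.*

**Proof:** (a) We use the minimax theorem [6] in the following form. Suppose that a real function on a product of two nonempty convex sets is affine in each variable, and continuous in the first, which ranges over a compact Hausdorff set. Then the supremum over the first variable commutes with the infimum over the second.

Apply this to

$$\Lambda(\mu,z)=\langle v,z\rangle+\int\langle k,v-z\rangle\,d\mu=\langle v,E\mu\rangle+\langle v-E\mu,z\rangle.$$

Here $z\in T$, and $\mu$ ranges over the weak* compact set of positive Radon measures on $A$ of mass at most one. The infimum over $z$ is $\langle v,E\mu\rangle\le0$ if $v-E\mu\in P$, and is $-\infty$ otherwise. Therefore

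$$\inf_{z\in T}\Big[\langle v,z\rangle+\max\big\{0,\ \sup_A\langle k,v-z\rangle\big\}\Big]\le0.$$

Both terms are nonnegative, which proves (a).

(b) By compactness, choose $\delta,\gamma>0$ with $\langle k,v-\delta d\rangle\ge\gamma$ on $A$. For $0<\epsilon<\gamma$, take $z$ from (a). Then $\langle k,z-\delta d\rangle\ge0$ both on and off $A$, so $z-\delta d\in T$. Hence $\delta\langle v,d\rangle\le\langle v,z\rangle<\epsilon$. Let $\epsilon\to0$. □

We now return to (NLP) and state the condition that replaces the three hypotheses of [17].

**Definition 2.3** *A nonempty convex set $B\subset T$ covers $v\in X$ if, for every compact $A\subset\Omega$ and every $\epsilon>0$, some $z\in B$ satisfies $\langle k,v\rangle\le\langle k,z\rangle+\epsilon$ on $A$. The Fatou qualification holds at $x^*$ if $v\in\operatorname{cl}(B-T)$ whenever $B$ covers $v$.*

The case $B=\{0\}$ of this requirement is exactly Guignard's qualification.

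**Theorem 2.1** *Let $x^*$ be feasible for (NLP). If $x^*$ is a local solution, then (1) holds up to an additive singular vector. Furthermore, the following are equivalent:*

*(i) The Fatou qualification holds at $x^*$.*

*(ii) The only singular vector is $0$.*

*(iii) The series conditions hold for every objective having $x^*$ as a local solution.*

**Proof:** Lemmas 2.1 and 2.2 give the first assertion, and they show that (ii) implies (iii).

Suppose that $v\ne0$ is singular. By Lemma 2.3(a), the set $B=\{z\in T:\langle v,z\rangle\le\|v\|^2/2\}$ covers $v$. But $\langle v,\cdot\rangle\le\|v\|^2/2$ on $B-T$, so $v\notin\operatorname{cl}(B-T)$. Thus (i) implies (ii).

Assume (iii), and suppose that $B$ covers some $v\notin\operatorname{cl}(B-T)$. Separation gives $y\in X$ and $\gamma>0$ such that

$$\langle y,z-w\rangle\le\langle y,v\rangle-\gamma\qquad\forall\,z\in B,\ w\in T.$$

Since $T$ is a cone, $y\in P$. By Lemma 2.1 and (iii), $y=\sum_nE\mu_n$. Put $\nu_n=\mu_1+\dots+\mu_n$, so that $y-E\nu_n\in P$. Given $\epsilon>0$, choose $z\in B$ as in Definition 2.3, with $A$ the support of $\nu_n$. Then

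$$\langle E\nu_n,v\rangle-\epsilon\nu_n(\Omega)\le\langle E\nu_n,z\rangle\le\langle y,z\rangle\le\langle y,v\rangle-\gamma.\tag{3}$$

Letting $\epsilon\to0$ and then $n\to\infty$ gives a contradiction. □

**Remark:** When $\Omega$ is $\sigma$-compact, the qualification has an equivalent sequential form: if $z_j\in T$ and $\liminf_j\langle k,z_j\rangle\ge\langle k,v\rangle$ pointwise on $\Omega$, then $v\in\operatorname{cl}(\operatorname{conv}\{z_j\}-T)$. This form implies Definition 2.3 by exhausting $\Omega$ with compact sets. It follows from (iii) by using Fatou's lemma in (3), which explains the name. Related conditions appear in Fuchssteiner's work on representing measures [7] and in Fuglede's work on completeness of cones of measures [8].

Our second theorem requires only Guignard's qualification, but requires it of nearby problems as well. The link between the two theorems is a property of the gradients alone.

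**Definition 2.4** *A family $(a_\alpha)_{\alpha\in S}$ in $X$ is localizable in $Z$ if, for every nonzero $v\in Z$, there exist $d\in Z$ and a compact, possibly empty, set $A\subset S$ such that*

$$\langle v,d\rangle>0,\qquad\langle a_\alpha,v\rangle>0\ \ \forall\,\alpha\in A,\qquad\langle a_\alpha,d\rangle\le0\ \ \forall\,\alpha\in S\setminus A.$$

For the rest of this section we assume:

**(H)** $I$ is locally compact and metrizable, $\alpha\mapsto g_\alpha(x^*)$ is continuous, and $\alpha\mapsto\nabla g_\alpha$ is weakly continuous.

Every discrete index set satisfies (H). Given a continuous function $e:I\to[0,\infty)$, the *loosening* of (NLP) by $e$ is the problem whose inequalities are $g_\alpha(x)+e(\alpha)\ge0$ and whose equalities are unchanged. The point $x^*$ remains feasible.

**Proposition 2.1** *Assume (H) and let $\eta>0$. If $(\nabla g_\alpha)_{\alpha\in I_0}$ is not localizable in $Z$, then Guignard's qualification fails at $x^*$ for some loosening with $e\le\eta$.*

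**Proof:** Let $v\in Z$ be a nonzero vector for which Definition 2.4 fails, and consider the open set

$$U=\{\alpha\in I:\langle\nabla g_\alpha,v\rangle>0\}.$$

We will loosen every constraint in $U$, but so slightly that $v$ satisfies Lemma 2.1(ii) for the new feasible set.

For each compact $A\subset U$, the vector $v$ lies in the closed convex cone generated by the $\pm\nabla h_\beta$ and the $\nabla g_\alpha$ with $\alpha\in I_0\setminus A$. Otherwise a separating vector $d$, together with the compact set $A\cap I_0$, would satisfy Definition 2.4.

Since $U$ is locally compact and metrizable, it has a locally finite continuous partition of unity $\{\psi_j\}$ with compact supports in $U$. We recursively choose finite combinations

$$G_n=\sum_{\alpha\in S_n}u_{n,\alpha}g_\alpha+\sum_\beta\lambda_{n,\beta}h_\beta,\qquad S_n\subset I_0,\quad u_{n,\alpha}\ge0,$$

with $\|\nabla G_n-v\|<1/n$. Let $D_n$ be the finite set of $j$ such that $\psi_j$ is positive somewhere on $S_n\cap U$. By the preceding paragraph, we may require $S_n$ to avoid the supports of all $\psi_j$ with $j\in D_1\cup\dots\cup D_{n-1}$. The sets $D_n$ are then pairwise disjoint.

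Since $G_n(x^*)=0$, there is a strictly decreasing sequence $\delta_n\to0$ such that

$$G_n(x)\le\langle v,x-x^*\rangle+\frac2n\|x-x^*\|\qquad\text{whenever }\|x-x^*\|\le\delta_n.\tag{4}$$

Because the $D_n$ are disjoint, we can choose numbers $c_j\in(0,1]$ with

$$\eta\,c_j\sum_{\alpha\in S_n}u_{n,\alpha}\le\frac{\delta_{n+1}}n\qquad\forall\,j\in D_n.$$

Set $e=0$ off $U$, and

$$e(\alpha)=\min\{\eta,\langle\nabla g_\alpha,v\rangle\}\sum_jc_j\psi_j(\alpha)\qquad\text{for }\alpha\in U.$$

Then $e\le\eta$, and $e$ is positive and continuous on $U$. It is also continuous at the other points of $I$, since $0\le e(\alpha)\le\max\{0,\langle\nabla g_\alpha,v\rangle\}$. By construction,

$$\sum_{\alpha\in S_n}u_{n,\alpha}e(\alpha)\le\frac{\delta_{n+1}}n.$$

Let $x$ be feasible for the loosened problem, with $\delta_{n+1}<\|x-x^*\|\le\delta_n$. Then $G_n(x)\ge-\delta_{n+1}/n$, so (4) yields

$$\langle v,x-x^*\rangle\ge-\frac3n\|x-x^*\|.$$

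Write $T_e$ and $L_e$ for the cones of the loosened problem. Lemma 2.1 gives $v\in T_e^*$, and hence $-v\notin T_e$. On the other hand, the active inequalities of the loosened problem are indexed by $I_0\setminus U$, so $-v\in L_e$. □

**Theorem 2.2** *Let $x^*$ be feasible for (NLP), assume (H), and fix $\epsilon_0>0$. Consider all loosenings with $\sup e<\epsilon_0$, including $e=0$. The following are equivalent:*

*(i) Each of these problems satisfies Guignard's qualification at $x^*$.*

*(ii) In each of these problems, the series conditions hold for every objective having $x^*$ as a local solution.*

*Suppose that these conditions hold and that $x^*$ is a local solution of (NLP). For $0\le m<\infty$, the inequality multiplier can be chosen with $u(I_0)\le m$ if and only if*

$$\langle\nabla f,z\rangle\ge-m\quad\text{for all }z\in Z\text{ such that }\langle\nabla g_\alpha,z\rangle\ge-1\ \ \forall\,\alpha\in I_0.\tag{5}$$

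**Proof:** Under (ii), Lemma 2.1 shows that the cone $P$ of each problem is the closed convex cone generated by its set $K$. This is (i).

Assume (i) and fix one of the problems. It satisfies (H), and its sufficiently small loosenings are among the problems considered. By Proposition 2.1, its active inequality gradients are localizable in $Z$. A nonzero singular vector $v$ would lie in $Z$ by (2), and the pair $d,A$ of Definition 2.4 would contradict Lemma 2.3(b). Theorem 2.1 now gives (ii).

The necessity of (5) follows by pairing (1) with $z$. For sufficiency we work in $X\times\mathbb R$. Add an isolated point to $\Omega$, and define $k'$ to be $(\nabla g_\alpha,1)$ on $I_0$, $(\pm\nabla h_\beta,0)$ on the copies of $J$, and $(0,1)$ at the new point. Let $P'$ be the closed convex cone generated by these vectors. Its dual cone is

$$\{(z,t):z\in Z,\ t\ge0,\ \langle\nabla g_\alpha,z\rangle\ge-t\ \ \forall\,\alpha\in I_0\}.$$

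Condition (5) gives $\langle\nabla f,z\rangle+mt\ge0$ on this cone, by scaling when $t>0$ and by a limit when $t=0$. Hence $(\nabla f,m)\in P'$.

Let $(v,s)\in P'$ be singular. Then $s\ge0$, and $v\in Z$ as in (2). If $v\ne0$, take $d$ and $A$ from Definition 2.4. Then $\langle k',(v,s)\rangle>0$ on $A$ and $\langle k',(d,0)\rangle\le0$ off $A$, while $\langle v,d\rangle>0$. This contradicts Lemma 2.3(b), so $v=0$. Testing with mass $s$ at the new point gives $s=0$.

Lemma 2.2 therefore expands $(\nabla f,m)$ in a series with no remainder. Its first coordinate is (1), and its second gives $\sum_nu_n(I_0)\le m$. □

**Remark:** Inequalities like (5) are the familiar test for bounded multipliers [11, 15]. Without compactness, (5) by itself yields only a limit of combinations of bounded mass. Theorem 2.2 turns that limit into a countably additive measure on $I_0$. If (5) holds, the $\nabla g_\alpha$ are bounded, and $J$ is finite, then (1) collapses to

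$$\nabla f=\int_{I_0}\nabla g_\alpha\,u(d\alpha)-\sum_\beta\lambda_\beta\nabla h_\beta$$

with $u$ totally finite. This is the conclusion of [17], obtained without A1 or A2.

## 3 Discussion of Hypotheses

We first compare Theorem 2.1 with the theorem of [17]. We read A1 and A2 for our set $K$, which contains both signs of each $\nabla h_\beta$, because that is the set to which the Farkas lemma is applied in [17].

In that paper, measures are constructed on $K$ and then transferred to the index sets. The proof of Theorem 2.1 uses only that $k$ maps $\Omega$ weakly continuously into $P$, so we may likewise take $\Omega=K$. Under A1 we then have $C(K)=\{E\mu:\mu\in\mathbf M\}$, and the constraint qualification gives $P=\operatorname{cl}C(K)$. By Lemma 2.1, A2 is thus necessary for the conclusion of [17] to hold for all objectives.

If A2 does hold, each $v\in P$ is itself some $E\mu$, and is singular only if it is zero. The hypotheses of [17] therefore imply the Fatou qualification. Under A2 every series (1) also has its sum in $C(K)$, so Theorem 2.1 returns the conclusion of [17]. We do not claim that those hypotheses imply condition (i) of Theorem 2.2, which involves the loosened problems too.

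A standard category argument shows how much A1 and A2 exclude.

**Lemma 3.1** *Under A1 and A2, the unit vectors of $C(K)$ form a compact set. In particular, the $\nabla h_\beta$ span a finite-dimensional space, and $K$ contains no infinite orthogonal family of nonzero vectors.*

**Proof:** The closed convex hull $D$ of $K\cup\{0\}$ is compact, and $C(K)\subset\bigcup_nnD$. By Baire's theorem, there are $y\in C(K)$, $\delta>0$ and $n$ such that $nD$ contains every point of $C(K)$ within distance $\delta$ of $y$. Hence the closed set of unit vectors of $C(K)$ lies in the compact set $(nD-y)/\delta$. □

Next we record what the series conditions say about ordinary multipliers.

**Lemma 3.2** *Suppose that (1) holds.*

*(a) For every $z\in L$,*

$$\langle\nabla f,z\rangle=\int_{I_0}\langle\nabla g_\alpha,z\rangle\,u(d\alpha).$$

*On the set $I_+=\{\alpha\in I_0:\langle\nabla g_\alpha,z\rangle>0\text{ for some }z\in L\}$, the measure $u$ is $\sigma$-finite and finite on compact subsets.*

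*(b) If $K$ spans a finite-dimensional space, then $\nabla f$ is a finite nonnegative combination of elements of $K$.*

**Proof:** (a) Pair (1) with $z\in L$. The equality terms vanish and the other integrands are nonnegative, which gives the identity. If $A\subset I_+$ is compact, a finite sum of elements of $L$ gives $z\in L$ with $\inf_A\langle\nabla g_\alpha,z\rangle>0$. Hence $u(A)<\infty$. Finally, the restriction of each $u_n$ to the relatively open set $I_+$ is concentrated on a $\sigma$-compact subset of $I_+$.

(b) Write $\nabla f=\sum_nE\mu_n$, and let $S$ be the union of the supports of the $\mu_n$. Let $C$ be the convex cone generated by $k(S)$, and let $W$ be its span. Then $\nabla f\in\operatorname{cl}C$. If $\nabla f\notin C$, it is a relative boundary point of $C$, so there is a nonzero $z\in W\cap C^*$ with $\langle\nabla f,z\rangle=0$. Then $\int\langle k,z\rangle\,d\mu_n=0$ for every $n$, and continuity gives $\langle k,z\rangle=0$ on $S$. Thus $z\perp W$, a contradiction. □

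For semi-infinite programs satisfying (H), Theorem 2.2 therefore says that stability of Guignard's qualification under loosening yields the usual Karush–Kuhn–Tucker conditions, with finitely many nonzero multipliers.

The qualification for the original problem alone does not suffice. Take $X=\mathbb R^2$, $x^*=0$, and

$$g_\alpha(x)=\alpha x_1+\alpha^2x_2,\qquad0\le\alpha\le1.$$

Here $F=T=L$, and $x^*$ minimizes $x_1$. Yet $(1,0)$ is not a nonnegative combination of the gradients. The loosening $e(\alpha)=c\alpha^2$, with $c>0$, detects the failure: its only active gradient is zero, while feasibility still forces $x_1\ge0$.

**Remark:** The same computation shows that the Kuhn–Tucker qualification fails for the original system at $(0,c)$. These constraints are point evaluations on the span of $\alpha$ and $\alpha^2$. Thus Lemma 3.4 of [17], which asserts the qualification for all continuous point evaluations, needs an additional hypothesis.

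For linear constraints there is an exact answer, in terms of the coefficient vectors alone.

**Theorem 3.1** *Let $I$ be locally compact and metrizable, let $\alpha\mapsto a_\alpha\in X$ be weakly continuous, and let $Z$ be the common null space of any family of continuous linear functionals $h_\beta$. For continuous $b:I\to\mathbb R$, consider the constraints*

$$\langle a_\alpha,x\rangle\ge b(\alpha)\quad\forall\,\alpha\in I,\qquad h_\beta(x)=0\quad\forall\,\beta\in J.$$

*The following are equivalent:*

*(i) For every $b$, every feasible point satisfies the Kuhn–Tucker qualification.*

*(ii) For every $b$ and every differentiable objective, every local solution satisfies the series conditions.*

*(iii) The family $(a_\alpha)_{\alpha\in I}$ is localizable in $Z$.*

**Proof:** To see that (i) implies (iii), apply Proposition 2.1 with $b=0$ and $x^*=0$. All constraints are active there, and each loosening merely changes $b$.

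Assume (iii). Fix $b$ and a feasible point $x^*$, and write $g_\alpha(x)=\langle a_\alpha,x\rangle-b(\alpha)$. Since $F$ is convex, $T$ is the closure of

$$R=\{t(x-x^*):t\ge0,\ x\in F\}.$$

Suppose that $v\ne0$ is singular. Then $v\in Z$, so we may take $d$ and $A\subset I$ from Definition 2.4. Choose $\delta,\gamma>0$ with $\langle a_\alpha,v-\delta d\rangle\ge\gamma$ on $A$.

For $0<\epsilon<\gamma$, apply Lemma 2.3(a) to $A\cap I_0$. Its inequalities are strict and the $a_\alpha$ are bounded on this compact set, so the resulting $z$ may be taken in $R$. Put $w=z-\delta d\in Z$. Then $\langle a_\alpha,w\rangle>0$ on $A\cap I_0$.

The compact set $\{\alpha\in A:\langle a_\alpha,w\rangle\le0\}$ thus contains no active index, and $g_\alpha(x^*)$ is bounded away from zero on it. Consequently $x^*+tw$ satisfies all constraints indexed by $A$ when $t>0$ is small. For small $t$ we also have $x^*+tz\in F$, and so

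$$g_\alpha(x^*+tw)\ge g_\alpha(x^*+tz)\ge0\qquad\forall\,\alpha\notin A.$$

Hence $w\in T$, which gives $\delta\langle v,d\rangle\le\langle v,z\rangle<\epsilon$. Letting $\epsilon\to0$ contradicts $\langle v,d\rangle>0$. Theorem 2.1 now yields (ii).

Finally, (ii) and Lemma 2.1 give $L=T=\operatorname{cl}R$ at every feasible point. For $z\in L$, it follows that $\operatorname{dist}(x^*+tz,F)=o(t)$. The projection of $x^*+tz$ onto $F$ is therefore a continuous feasible arc with initial derivative $z$. This proves (i). □

Localizability is often easy to check. We give three cases.

1. **Compact index sets with a strict direction.** Suppose that $I$ is compact and some $w\in Z$ has $\langle a_\alpha,w\rangle>0$ for all $\alpha$. Take $d=v-\epsilon w$ with $\epsilon>0$ small, and $A=\{\alpha:\langle a_\alpha,d\rangle\ge0\}$. No rank or closed range condition on the equalities is needed.

2. **Obtuse families.** Suppose that $I$ is discrete, $Z=X$, and $\langle a_\alpha,a_{\alpha'}\rangle\le0$ for $\alpha\ne\alpha'$. If some $\langle a_\alpha,v\rangle$ is positive, take $d=a_\alpha$ and $A=\{\alpha\}$. Otherwise take $d=v$ and $A=\emptyset$.

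3. **Point evaluations.** Let $Z=X=H_0^1(0,1)$, and let $a_\alpha$ represent evaluation at $\alpha\in(0,1)$. Take $d=(v-\epsilon)^+-v^-$ and $A=\{v\ge\epsilon\}$. Since $d\to v$ in $X$ as $\epsilon\downarrow0$, we have $\langle v,d\rangle>0$ for small $\epsilon$.

## 4 An Example

In order-restricted estimation, one fits data by least squares subject to inequalities between pairs of coordinates. We allow countably many coordinates.

Let $V$ be a countable set, and let $I$ be a discrete set of ordered pairs of distinct elements of $V$. Assume that each element of $V$ occurs in only finitely many pairs. Given $y\in\ell^2(V)$ and real numbers $b_{pq}$, problem (OR) is

$$
\begin{array}{ll}
\underset{x\in\ell^2(V)}{\text{minimize}} & f(x)=\tfrac12\|x-y\|^2\\
\text{subject to} & x_p-x_q\ge b_{pq}\quad\forall\,(p,q)\in I.
\end{array}
$$

Writing $\mathbf 1_S$ for the indicator of $S$, the constraint gradients are $a_{pq}=\mathbf 1_{\{p\}}-\mathbf 1_{\{q\}}$. If infinitely many constraints are active, infinitely many of their gradients are mutually orthogonal. By Lemma 3.1, the theorem of [17] then fails to apply, however the constraints are scaled.

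**Lemma 4.1** *The family $(a_{pq})$ is localizable in $\ell^2(V)$.*

**Proof:** Let $v\ne0$. If $v$ has a positive entry, it attains its maximum on a nonempty finite set $S$. Take $d=\mathbf 1_S$ and $A=\{(p,q)\in I:p\in S,\ q\notin S\}$.

Otherwise $v$ attains a negative minimum on a nonempty finite set $S$. Take $d=-\mathbf 1_S$ and $A=\{(p,q)\in I:p\notin S,\ q\in S\}$.

In both cases $A$ is finite, $\langle v,d\rangle>0$, $v_p>v_q$ on $A$, and $d_p\le d_q$ off $A$. □

By Theorem 3.1, for every $b$ and $y$, a feasible point $x^*$ solves (OR) if and only if

$$x^*-y=\sum_{n=1}^\infty\ \sum_{(p,q)\in I}u_n(p,q)\,a_{pq}\tag{6}$$

in norm, where each $u_n$ is nonnegative and supported on finitely many active constraints. Sufficiency holds because (6) gives $\langle x^*-y,x-x^*\rangle\ge0$ for all feasible $x$.

The series cannot in general be replaced by a conventional multiplier. Take $V=\{1,2,\dots\}$, the constraints

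$$(Dx)_p:=x_p-x_{p+1}\ge0,$$

and the data $y_p=-p^{-2/3}$. Feasible sequences are nonnegative, so the solution is $x^*=0$ and $\nabla f=(p^{-2/3})_p$. Since $D\mathbf 1_{\{1,\dots,p\}}=\mathbf 1_{\{p\}}$, Lemma 3.2(a) determines the inequality multiplier:

$$u(\{p\})=\sum_{q\le p}q^{-2/3}\ge p^{1/3}.$$

Let $Y$ be any vector lattice of sequences, with pointwise operations, that contains $Dz$ for all $z\in\ell^2$. Suppose that a positive linear functional $\Lambda$ on $Y$ satisfied $\Lambda(Dz)=\langle\nabla f,z\rangle$ for all $z$. Then $\Lambda(\mathbf 1_{\{p\}})=u(\{p\})$. For $z_p=(-1)^p/p$ we have $|Dz|_p\ge1/p$, so

$$\Lambda(|Dz|)\ge\sum_{p\le n}\frac{u(\{p\})}p\ge\sum_{p\le n}p^{-2/3}\qquad\forall\,n,$$

which is impossible.

This rules out finite combinations, expectations of measures in the sense of [17], bounded finitely additive multipliers, and multipliers in the dual of any Banach lattice of sequences. The expansion $\sum_pu(\{p\})\,a_{p,p+1}$, of the kind considered in [16], also diverges, since its terms are unbounded. Nevertheless (6) holds: the same weights give a norm-convergent multiplier rule once they are distributed over the terms of a series.
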